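# Tuned Gradient Q(σ,λ): Sharp Limits of the Sampling Degree with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

GQ(σ,λ) interpolates between a full-sampling and a pure-expectation update, and experiments suggest that an intermediate sampling degree σ is best. We determine how much the best choice can achieve off-policy. Suppose that $p\ge2$ linear features approximate the value function of every mixture of the target and behavior policies within $\varepsilon$. Neither extreme has a worst-case error that vanishes with $\varepsilon$. A suitable σ, however, always gives a fixed point with error $O(\varepsilon^{1/p})$, with no non-singularity assumption. We construct small, rapidly mixing, two-action problems on which every pair (σ,λ) has error $\Omega(\varepsilon^{1/p})$. With exact features and $N$ samples, the corresponding rate is $\Theta(N^{-1/(2p)})$. We also determine, up to constants independent of $p$, the best approximation factor attainable from a given set of sampling degrees. Below an explicit threshold on σ, it is exponential in $p$.

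## 1 Introduction

Off-policy reinforcement learning estimates the value of a target policy from data generated by a behavior policy. With linear function approximation, gradient temporal difference (TD) methods make this estimation stable (Sutton et al. 2009). Stability alone does not ensure that the limit is close to the true value.

Yang et al. (2019) proposed the gradient TD algorithm GQ(σ,λ), whose sampling degree σ connects pure-expectation (σ = 0) with full-sampling (σ = 1). They identify its limit under the assumption that a key matrix is non-singular. They also sweep over σ and report that intermediate values outperform both extremes. What can such a sweep guarantee?

The existing theory treats one projected Bellman equation at a time. Its solution can be arbitrarily inaccurate (Kolter 2011), and the sharp error bounds involve the inverse of the key matrix (Amortila, Jiang, and Szepesvári 2023). These results leave the question open, because changing σ moves the matrix away from a singularity. A lower bound must defeat a continuum of equations with one problem.

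In this paper, we construct such problems and prove matching upper bounds.

- With the best (σ,λ), the worst-case error is $\Theta(\varepsilon^{1/p})$, with constants independent of $p$ (Theorem 1).
- With σ chosen from a set $E$ below an explicit threshold, the optimal approximation factor is $\Theta(1/Z_p(E))$, where $Z_p(E)$ is the value of a classical extremal problem. No rule based on the same moments does better (Theorem 2).
- With exact features and $N$ samples, the best-tuned empirical fixed point has worst-case error $\Theta(N^{-1/(2p)})$ (Theorem 3).

To our knowledge, these are the first matching worst-case bounds for a TD fixed point under tuning of the policy mixture.

## 2 Background and Notations

A *problem* consists of a finite MDP with discount $\gamma\in(0,1)$ and mean reward $|r|\le1$, a target policy $\pi$, a behavior policy $\mu$, and a matrix $\Phi$ of $p$ linearly independent state-action features. The behavior chain is ergodic, with stationary state-action distribution $\xi>0$, and $\Xi=\mathrm{diag}(\xi)$.

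We write $\|\cdot\|$ for the norm of $L^2(\xi)$ and for operator norms, and $|\cdot|$ for the Euclidean norm. The span of the features is $\mathcal V$, and $\Pi$ is the orthogonal projection onto it. Spaces are complexified when needed.

**Assumption 1.** For every state, $\sum_a(\pi(a|s)-\mu(a|s))^2/\mu(a|s)\le\chi^2$, where $\chi$ is a fixed number with $\gamma^2(1+\chi^2)>1$.

We use the notation
$$z=1-\sigma,\qquad \bar\gamma=\sqrt{1-\gamma^2},\qquad \rho_0=\frac{\bar\gamma}{\gamma\chi}<1 .$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma$ and $\chi$.

### 2.1 The Fixed Point of GQ(σ,λ)

Let $P^\pi$ and $P^\mu$ be the state-action transition operators, and put
$$P_\sigma=\sigma P^\mu+(1-\sigma)P^\pi,\qquad q_\sigma=(I-\gamma P_\sigma)^{-1}r .$$
Thus $q_\sigma$ is the value of $\pi_\sigma=\sigma\mu+(1-\sigma)\pi$, and $q_0=q^\pi$. The objective of GQ(σ,λ) is $\frac12|M^{-1/2}(A_{\sigma,\lambda}\theta+b_\lambda)|^2$, where $M=\Phi^\top\Xi\Phi$ and
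$$A_{\sigma,\lambda}=\Phi^\top\Xi(I-\gamma\lambda P^\mu)^{-1}(\gamma P_\sigma-I)\Phi,\qquad b_\lambda=\Phi^\top\Xi(I-\gamma\lambda P^\mu)^{-1}r .$$
When $A_{\sigma,\lambda}$ is non-singular, the minimizer gives the fixed point
$$\hat q_{\sigma,\lambda}=-\Phi A_{\sigma,\lambda}^{-1}b_\lambda .$$
We study this fixed point and use no convergence theorem for the iteration. Since $A_{\sigma,\lambda}$ is affine in σ, redrawing σ independently at each step gives the key matrix of its mean.

**Lemma 1.** For every complex σ, $\|P_\sigma\|^2\le1+|z|^2\chi^2$. In particular, $\|\gamma P_\sigma\|<1$ when $|z|<\rho_0$.

*Proof.* We have $\sum_a|\pi_\sigma(a|s)|^2/\mu(a|s)\le1+|z|^2\chi^2$. By Cauchy–Schwarz,
$$\Big|\sum_a\pi_\sigma(a|s)q(s,a)\Big|^2\le(1+|z|^2\chi^2)\sum_a\mu(a|s)|q(s,a)|^2 .$$
Jensen's inequality and stationarity finish the proof. ∎

This explains Assumption 1. If $\gamma^2(1+\chi^2)<1$, the contraction argument of Tsitsiklis and Van Roy (1997) already gives error $O(\varepsilon)$ at σ = λ = 0. For a deterministic target and $\gamma=0.99$, that condition fails once the behavior deviates with probability 2%.

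### 2.2 Existing Results

**Error bounds.** Instance-dependent guarantees for off-policy linear TD are given by Perdomo et al. (2023), Amortila, Jiang, and Szepesvári (2023), and Amortila et al. (2026). They degenerate as the key matrix becomes singular. Koller and Parr (2000) used a determinant to show non-singularity for all but finitely many discount factors. Our upper bounds start from the same observation, applied to σ.

**Hard examples.** Geometric amplification of errors underlies the offline lower bounds of Wang, Foster, and Kakade (2021) and Chen, Scherrer, and Bartlett (2021). The closest result about tuning is by Manek and Kolter (2022), whose examples defeat every ridge penalty for a fixed Bellman operator.

**The role of σ.** Rowland, Dabney, and Munos (2020) study the tabular trade-off obtained by mixing the behavior policy into the target. Daley and Chan (2022) show that σ = 0 minimizes the variance of the one-step on-policy tabular update.

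**Tools.** Bounding resolvents with Blaschke products, and testing sharpness on triangular model matrices, are established methods of matrix analysis (Davies and Simon 2006; Szehr 2014). Appendix D states the classical facts (F1)–(F4) that we use.

## 3 GQ(σ,λ) with a Prescribed Key Matrix

In this section, we embed an arbitrary contraction in the key matrix, for all λ simultaneously.

### 3.1 Construction

Fix $\rho\in(\rho_0,1)$ and a real $n\times n$ matrix $T$ with $\|T\|\le1$. Let $D=(I-T^\top T)^{1/2}$, and let $\mathbf e_j$ be the standard basis vectors.

**Policies.** There are two actions, $+$ and $-$. The target always takes $+$, and $\mu(+|s)=1/(1+\chi^2)$. Assumption 1 then holds with equality. Put $y(+)=\chi$ and $y(-)=-1/\chi$, so that
$$\mathbb E_\mu y=0,\qquad \mathbb E_\mu y^2=1,\qquad \mathbb E_{\pi_\sigma}y=z\chi .$$

**Constants.** Put $m=\gamma+\bar\gamma\chi\rho$ and $\alpha=1/(\gamma m)$. Since $\rho>\rho_0$, we have $\alpha<1$. Take the least $H\ge2$ with $(m/(\chi\rho))^2\alpha^{2H}\le1/4$. By continuity, there is $\eta\in(0,1]$ with
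$$\eta=(1+\eta)^2\Big(\frac m{\chi\rho}\Big)^2\alpha^{2H}. \tag{1}$$
Set $\alpha_0=(1+\eta)\alpha$, and $\alpha_h=\alpha$ for $h\ge1$.

**Dynamics.** There is a hub state. At the hub, action $-$ stays, and action $+$ starts an excursion. An excursion passes through levels $0,\dots,H$, whatever the actions, and then returns to the hub.

At level 0, the environment draws $v_0$ uniformly from $\{\pm\sqrt n\,\mathbf e_j\}$. At each level $h$, it draws an independent uniform sign $\zeta_h$. The state records $v_0$, the signs drawn so far, and the earlier actions of the excursion.

**Features.** The features vanish at the hub. Let $y_h$ be the value of $y$ at the action taken on level $h$, and let $U_h=T^\top+\zeta_hD$. Define
$$\phi_h=(\gamma I+\bar\gamma y_hU_h)v_h,\quad v_{h+1}=\alpha_h\phi_h\quad(h<H),\qquad \phi_H=\frac m{\chi\rho}y_HU_Hv_H .$$

**Proposition 1.** In this statement, $c$ and $C$ may also depend on $\rho$. For all $\sigma,\lambda\in[0,1]$,
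$$M=m_0I,\qquad A_{\sigma,\lambda}=-\beta_\lambda(I-W_\sigma),\qquad W_\sigma=zT/\rho, \tag{2}$$
where $m_0,\beta_\lambda\in[c,C]$.

Suppose further that $g\ne0$ satisfies $T^\top T+gg^\top\preceq I$ and $T^\top g=a_1g$ for a real $a_1$. Write $x_\sigma=(I-W_\sigma)^{-1}g$ when the inverse exists.

(i) There is a reward $r^\circ$, linear in $v_0$ and zero at the hub, such that $q_\sigma=r^\circ$ for all σ. It satisfies $\|r^\circ\|\ge c|g|$, $\|r^\circ\|_\infty\le C\sqrt n$, and
$$\|\hat q_{\sigma,\lambda}\|\ge\tfrac12\bar\gamma(1-\gamma)\,|x_\sigma|\,\|r^\circ\| .$$

(ii) For each $\sigma\le1-\rho$ at which $x_\sigma$ exists, there is a reward such that $b_\lambda=0$ for all λ, $q_\sigma\ne0$, and
$$\|q_\sigma\|\ge\tfrac13\bar\gamma\,|x_\sigma|\,\|q_\sigma-\Pi q_\sigma\| .$$

*Proof.* See Appendix A. ∎

Rewards can be rescaled to satisfy $|r|\le1$ without changing any ratio of norms. We choose $T$ by the next lemma, a slight modification of the Takenaka–Malmquist model matrix.

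**Lemma 2.** For $a_1,\dots,a_n\in[0,1)$, there are $T$ and $g$ as in Proposition 1 with the following properties. The matrix $T$ is lower triangular with diagonal $(a_j)$, and $|g|^2=(1-a_1^2)/2$. For $u\in(0,1]\setminus\{a_1,\dots,a_n\}$,
$$|(I-T/u)^{-1}g|\ge\frac{(1-a_1^2)u}{2}\prod_{j=1}^n\frac{1-a_ju}{|u-a_j|}. \tag{3}$$

*Proof.* See Appendix B. ∎

### 3.2 A Counter Example

An intermediate σ can be exponentially worse than both extremes. Take $n=p\ge2$, let $T$ be the shift $\mathbf e_1\mapsto\mathbf e_2\mapsto\dots\mapsto\mathbf e_p\mapsto0$, and let $r=(I-\gamma P^\pi)\Phi\mathbf e_1$.

Then $q^\pi=\Phi\mathbf e_1$ and $b_\lambda=-A_{0,\lambda}\mathbf e_1$. By (2), the fixed point has weights $(I-W_\sigma)^{-1}(I-W_0)\mathbf e_1$. Hence, for every λ,
$$\frac{\|\hat q_{\sigma,\lambda}-q^\pi\|}{\|q^\pi\|}=\frac\sigma\rho\Bigg(\sum_{j=0}^{p-2}\Big(\frac{1-\sigma}{\rho}\Big)^{2j}\Bigg)^{1/2}.$$
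Take $\gamma=0.99$, uniform behavior ($\chi=1$), $\rho=0.15$ and $p=10$. The relative error is $0$ at σ = 0, less than $7$ at σ = 1, and more than $50{,}000$ at σ = 1/2.

## 4 GQ(σ,λ) with the Best Sampling Degree

### 4.1 Error Analysis

The algorithm with degree σ aims at $q_\sigma$, so we ask the features to approximate these functions.

**Assumption 2.** $\|q_\sigma-\Pi q_\sigma\|\le\varepsilon$ for all $\sigma\in[0,1]$.

Approximating $q^\pi$ alone would not suffice. In (2), take $n=1$, $T=\rho$ and $q^\pi=\Phi$. Then $A_{0,\lambda}=0$ and $b_\lambda=0$, so every fixed point with σ > 0 is zero.

**Theorem 1 (Error of the best sampling degree).** Let $p\ge2$ and $0<\varepsilon\le1$.

(a) For every problem satisfying Assumptions 1–2 and every λ, there is $\sigma\in[0,1]$ such that $A_{\sigma,\lambda}$ is non-singular and
$$\|\hat q_{\sigma,\lambda}-q^\pi\|\le C\varepsilon^{1/p}.$$
This σ is determined by $A_{0,\lambda}$, $A_{1,\lambda}$, $\varepsilon$, $\gamma$ and $\chi$.

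(b) There is a problem satisfying Assumptions 1–2 such that
$$\|\hat q_{\sigma,\lambda}-q^\pi\|\ge c\,\varepsilon^{1/p}\qquad\text{for all }(\sigma,\lambda)\in[0,1]^2 .$$
It has two actions, at most $Cp$ states, mixing time at most $C$, and $\phi^\top M^{-1}\phi\le Cp$. All eigenvalues of every $A_{\sigma,\lambda}$ are negative. The value of every stationary policy is within $\varepsilon$ of $\mathcal V$ in the supremum norm.

*Proof.* Steps 1–3 prove (a), and Steps 4–5 prove (b).

**Step 1: (Clearing the denominator).** Fix λ and omit it. Define
$$G_\sigma=\Pi(I-\gamma\lambda P^\mu)^{-1}(I-\gamma P_\sigma)\big|_{\mathcal V},\qquad \bar r=\Pi(I-\gamma\lambda P^\mu)^{-1}r,$$
so that $\hat q_\sigma=G_\sigma^{-1}\bar r$. Since $\|P^\mu\|\le1$, we have $\|I-G_1\|\le\gamma(1-\lambda)/(1-\gamma\lambda)\le\gamma$. Lemma 1 and the Bellman equation now give
$$\|G_0\|,\ \|G_1\|,\ \|G_1^{-1}\|,\ \|\bar r\|\le C,\qquad \|G_\sigma\Pi q_\sigma-\bar r\|\le C\varepsilon\quad(0\le\sigma\le1). \tag{4}$$
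The rest of (a) uses only (4) and the fact that $G_\sigma$ is affine in σ, together with properties of $q_\sigma$.

Write $G_\sigma=G_1(I-zK)$ and $\Delta(\sigma)=\det(I-zK)$. Then $\|K\|\le C$ and $\Delta(1)=1$.

Let $r_0=(1-\gamma)/4$. For complex $|\sigma|\le r_0$, we have $\|\gamma P_\sigma\|_\infty\le(1+\gamma)/2$. So $q_\sigma$ is holomorphic there, with $\|q_\sigma\|_\infty\le2/(1-\gamma)$. The function
$$F(\sigma)=\Delta(\sigma)(q_\sigma-\Pi q_\sigma)+\mathrm{adj}(I-zK)\,G_1^{-1}(G_\sigma\Pi q_\sigma-\bar r)$$
equals $\Delta(\sigma)(q_\sigma-\hat q_\sigma)$ wherever $\Delta\ne0$. A $p\times p$ matrix $X$ satisfies $\|\mathrm{adj}X\|\le\|X\|^{p-1}$. Therefore, for a constant $C_1$,
$$\|F\|\le C_1^p\ \text{ on }|\sigma|\le r_0,\qquad \|F\|\le C_1^p\varepsilon\ \text{ on }[0,1]. \tag{5}$$
By (F2), there is $\delta=\delta(\gamma)\le r_0/4$ such that
$$\|F(\sigma)\|\le C_1^p\varepsilon^{3/4}\qquad(|\sigma|\le2\delta). \tag{6}$$

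Put $t=\varepsilon^{1/p}$. Since σ = 1 has error at most $C$, we may assume that $t$ is below a small constant. The polynomial $\Delta$ is a product of $p$ factors. Each is either identically 1 or of the form $(\sigma-\sigma_j)/(1-\sigma_j)$.

**Step 2: (Some factor has no zero in $|\sigma|\le\delta$).** That factor has modulus at least $\delta/4$ on $[0,\delta/2]$. Put $s=4C_1t\le\delta/2$, and choose σ to maximize $|\Delta|$ on $[0,s]$. Applying (F1) to the other factors gives
$$|\Delta(\sigma)|\ge(\delta/4)(C_1t)^{p-1}.$$
By (5), $\|\hat q_\sigma-q_\sigma\|\le4C_1t/\delta$. The resolvent identity gives $\|q_\sigma-q_0\|_\infty\le2s/(1-\gamma)^2$. The total error is at most $Ct$.

**Step 3: (All $p$ zeros lie in $|\sigma|\le\delta$).** We show that σ = 1 works. On the circle $|\sigma|=2\delta$, we have $|\Delta|\ge(\delta/2)^p$. For small $t$, (6) gives
$$\|q_\sigma-\hat q_\sigma\|\le(2C_1t^{1/4}/\delta)^p\,t^{p/2}\le t$$
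on this circle, where we used $p\ge2$.

The function $q_\sigma$ is holomorphic inside the circle. The function $\hat q_\sigma$ is holomorphic outside it, and it vanishes at infinity because $K$ is invertible in this case. By Cauchy's formula,
$$q_0=\frac1{2\pi i}\oint\frac{q_\sigma-\hat q_\sigma}{\sigma}\,d\sigma,\qquad \hat q_1=\frac1{2\pi i}\oint\frac{q_\sigma-\hat q_\sigma}{\sigma-1}\,d\sigma .$$
Both have norm at most $t$, so $\|\hat q_1-q^\pi\|\le2t$. This proves (a).

**Step 4: (One feature makes large σ biased).** Let $n=p-1$ and $\rho=(1+\rho_0)/2$, and let $t>0$ now be a small parameter. Use Section 3 with the matrix of Lemma 2 for $a_j=\rho/(1+t)$.

Add the feature $\psi(s,a)=\gamma^{k-1}$, where $k\ge1$ is the deterministic number of steps from $(s,a)$ to the next visit to the hub. Let $r^{\rm hub}=\mathbb I\{k=1\}$. Substitution in the Bellman equation shows that, under this reward, every stationary policy $\nu$ has value $J(\nu)\psi$, where
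$$J(\nu)=\Big(1-\gamma\sum_a\nu(a|\mathrm{hub})\,\psi(\mathrm{hub},a)\Big)^{-1}.$$
Since $\psi(\mathrm{hub},-)=1$ and $\psi(\mathrm{hub},+)=\gamma^{H+1}$,
$$\big(J(\pi_\sigma)-J(\pi)\big)\|\psi\|\ge c\sigma . \tag{7}$$

Take $r=\frac12r^{\rm hub}+\varepsilon'r^\circ$ with $\varepsilon'=c\varepsilon/\sqrt n$, where $c$ is chosen so that $\|\varepsilon'r^\circ\|_\infty\le(1-\gamma)\varepsilon/2$. Then $|r|\le1$, and the value of every stationary policy is within $\varepsilon$ of $\mathcal V$ in the supremum norm.

The depth $H$ is a constant, which gives the bounds on the number of states and on $\phi^\top M^{-1}\phi$. From any state, the chain is at the hub after $H+1$ steps with probability at least $\mu(-)^{H+1}$. This bounds the mixing time.

The map $v_0\mapsto-v_0$ preserves the dynamics and both policies. So even and odd functions form orthogonal subspaces, invariant under $P^\pi$ and $P^\mu$. The functions $\psi$ and $r^{\rm hub}$ are even, while $r^\circ$ and the other $n$ features are odd. The fixed point equation therefore splits into two blocks.

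The even block of $-A_{\sigma,\lambda}$ is
$$\langle\psi,(I-\gamma\lambda P^\mu)^{-1}r^{\rm hub}\rangle/J(\pi_\sigma)\ge c. \tag{8}$$
The odd block is triangular, with diagonal $\beta_\lambda(\sigma+t)/(1+t)>0$. This proves the claim about eigenvalues. The even part of $\hat q_{\sigma,\lambda}$ is exactly $\frac12J(\pi_\sigma)\psi$. By (7), every $\sigma\ge t$ has error at least $ct$.

**Step 5: (The other features make small σ inaccurate).** Let $\sigma\le t$ and $u=\rho/z$. For small $t$, we have $u\le1$ and
$$\frac{1-a_ju}{u-a_j}=\frac{z(1+t)-\rho^2}{\rho(\sigma+t)}\ge\frac ct .$$
By Proposition 1(i) and (3), the odd part of the error is at least
$$\frac{c\varepsilon}{\sqrt n}\big(c\,(c/t)^n-1\big)\ge\varepsilon\,(c_2/t)^{p-1} \tag{9}$$
whenever $t\le c_2$, for a sufficiently small constant $c_2$. Choose $t=c_2\varepsilon^{1/p}$. Then the right side of (9) equals $\varepsilon^{1/p}$, which proves (b). ∎

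In the same family, fix $\varepsilon$ and let $t\to0$. The error of σ = 0 tends to infinity, and the error of σ = 1 stays above a constant. Part (a) still applies. Thus intermediate degrees do improve on both extremes in the worst case. By part (b), however, guaranteeing error $e$ requires features of accuracy $(Ce)^p$.

### 4.2 Approximation Factor Analysis

We now drop Assumption 2 and ask only that GQ(σ,λ) estimate its own target. Its *approximation factor* is
$$\kappa(\sigma,\lambda)=\frac{\|\hat q_{\sigma,\lambda}-q_\sigma\|}{\|\Pi q_\sigma-q_\sigma\|},$$
with $0/0=1$, and with $\kappa=\infty$ when the key matrix is singular.

For $\sigma>1-\rho_0$, Lemma 1 bounds $\kappa(\sigma,0)$ independently of $p$. We therefore consider a nonempty compact set $E\subset[0,1-\rho_0)$ of candidate degrees. Define
$$d_\rho(\sigma,\tau)=\frac{\rho|\sigma-\tau|}{(1-\sigma)(1-\tau)-\rho^2},\qquad Z_p(E)=\min_{\tau_1,\dots,\tau_p\in\mathrm{conv}E}\ \max_{\sigma\in E}\ \prod_{j=1}^pd_{\rho_0}(\sigma,\tau_j).$$
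With $u=\rho/(1-\sigma)$ and $a=\rho/(1-\tau)$, we have $d_\rho(\sigma,\tau)=|u-a|/(1-au)$.

A *moment rule* knows the transitions, policies and features, but sees the reward only through $(b_\lambda)_{\lambda\in[0,1]}$. It deterministically returns a degree $\sigma\in E$ and an estimate of $q_\sigma$. Its factor is the ratio above, with that estimate in place of $\hat q_{\sigma,\lambda}$. Such rules include ridge penalties, pseudo-inverses, early stopping of the expected update, and combinations of several fixed points.

**Theorem 2 (Optimal tuned approximation factor).** Under Assumption 1, the following hold for all $p\ge1$, with constants depending only on $\gamma$, $\chi$ and $\max E$.

(a) Every problem has a degree $\sigma\in E$, determined by $A_{0,0}$ and $A_{1,0}$, with $\kappa(\sigma,0)\le C/Z_p(E)$.

(b) Some problem has $\kappa(\sigma,\lambda)\ge c/Z_p(E)$ for all $\sigma\in E$ and all $\lambda\in[0,1]$.

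(c) Every moment rule has factor at least $c/Z_p(E)$ on some problem.

*Proof.* **Step 1: (An average bound on a circle).** Let λ = 0, and put $X(z)=\gamma\Pi P_\sigma|_{\mathcal V}$ and $Y(z)=\gamma\Pi P_\sigma|_{\mathcal V^\perp}$. Subtracting the equations for $\Pi q_\sigma$ and $\hat q_\sigma$ gives
$$\Pi q_\sigma-\hat q_\sigma=\Gamma(z)(q_\sigma-\Pi q_\sigma),\qquad \Gamma=QY,\quad Q=(I-X)^{-1}.$$
Hence $\kappa(\sigma,0)\le1+\|\Gamma(z)\|$.

Fix $0<\rho<\rho_0$. By Lemma 1, $Q$ is holomorphic on $|z|\le\rho$, and $XX^*+YY^*\preceq I$ there. Since $QX=Q-I$,
$$\Gamma\Gamma^*\preceq Q(I-XX^*)Q^*=Q+Q^*-I .$$
We have $\|Q(0)\|\le1/(1-\gamma)$. By the mean value property, the average of $\Gamma\Gamma^*$ over $|z|=\rho$ is at most $\frac{1+\gamma}{1-\gamma}I$.

**Step 2: (Removing the poles).** As before, write $I-X(z)=G_1(I-zK)$. The eigenvalues $k_j$ of $K$ satisfy $\rho_0|k_j|\le1$. Put
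$$B_\rho(u)=\prod_{j=1}^p\frac{u-\rho k_j}{1-\rho\bar k_ju}.$$
We have $\Gamma(\rho/u)=(uI-\rho K)^{-1}G_1^{-1}\,uY(\rho/u)$, and $uY(\rho/u)$ is a polynomial in $u$. So $B_\rho(u)\Gamma(\rho/u)$ is holomorphic on $|u|\le1$.

On the unit circle, $|B_\rho|=1$. By Step 1, for unit vectors $f$ and $f'$, the squared moduli of the Taylor coefficients of $B_\rho(u)\langle\Gamma(\rho/u)f,f'\rangle$ sum to at most $(1+\gamma)/(1-\gamma)$. Cauchy–Schwarz gives
$$|B_\rho(u)|\,\|\Gamma(\rho/u)\|\le\sqrt{\frac{1+\gamma}{(1-\gamma)(1-|u|^2)}}\qquad(|u|<1).$$
Set $u=\rho/z$ and let $\rho\uparrow\rho_0$. Then $|B_{\rho_0}(\rho_0/z)|\,\|\Gamma(z)\|\le C$ at every non-singular $\sigma\in E$.

By (F3), $\max_{\sigma\in E}|B_{\rho_0}(\rho_0/z)|\ge Z_p(E)$. If $Z_p(E)>0$, a maximizer is non-singular. Since $Z_p(E)\le1$, this proves (a).

**Step 3: (Placing the poles).** Let $\tau_1,\dots,\tau_p$ attain $Z_p(E)$. Choose $\rho\in(\rho_0,(\rho_0+1-\max E)/2)$ so close to $\rho_0$ that $d_\rho\le2^{1/p}d_{\rho_0}$ on $\mathrm{conv}E$. Use Section 3 with $n=p$ and $a_j=\rho/(1-\tau_j)$.

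By (3), each $\sigma\in E$ is either singular for all λ or satisfies
$$|x_\sigma|\ge c/Z_p(E). \tag{10}$$
With the reward $r^\circ$, Proposition 1(i) gives $\kappa\ge\frac12\bar\gamma(1-\gamma)|x_\sigma|-1$. Since also $\kappa\ge1$, part (b) follows.

**Step 4: (Two rewards with the same moments).** We use a two-instance argument of the kind in Amortila, Jiang, and Szepesvári (2023). Run the rule on the MDP of Step 3 with zero reward, and let σ be the degree it returns. Its estimate must be zero, or its factor is infinite. It then gives the same answer for every reward with $b_\lambda\equiv0$.

If σ is non-singular, Proposition 1(ii) and (10) prove (c). Otherwise, take $x\ne0$ in the kernel of $I-W_\sigma$, and let $r=(I-\gamma P_\sigma)\Phi x$. Then $b_\lambda\equiv0$ and $q_\sigma=\Phi x\ne0$, so the factor is infinite. ∎

**Finite grids.** We have $Z_p(E)=0$ exactly when $E$ has at most $p$ points. A sweep below $1-\rho_0$ therefore has a finite worst-case factor if and only if it tries at least $p+1$ values.

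**Intervals.** Let $E=[s_1,s_2]$ with $s_1<s_2$. The substitution $x(\sigma)=(z+\rho_0)/(z-\rho_0)$ turns $d_{\rho_0}$ into $|x-x'|/(x+x')$. By (F4), the optimal factor is
$$\Theta(\Lambda^p),\qquad \Lambda=\exp\frac{\pi\,\mathsf K(k)}{\mathsf K(\sqrt{1-k^2})},\qquad k=\frac{x(s_1)}{x(s_2)},$$
where $\mathsf K$ is the complete elliptic integral of the first kind. For $\gamma=0.99$, $\chi=1$ and $E=[0,1/2]$, this gives $\Lambda\approx26.8$.

### 4.3 Finite-Sample Analysis

Sampling noise acts like misspecification. Fix $p\ge2$, λ and a large constant $L$. Consider problems that satisfy Assumptions 1–2 with $\varepsilon=0$, have mixing time at most $L$, and satisfy $\phi^\top M^{-1}\phi\le Lp$.

We observe a stationary trajectory of length $N$, whose rewards $R_k$ carry independent standard Gaussian noise. Here $\phi_k=\phi(S_k,A_k)$. With traces $e_k=\gamma\lambda e_{k-1}+\phi_k$ and $e_{-1}=0$, put
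$$\tilde A_\sigma=\frac1N\sum_{k<N}e_k\big(\gamma\sigma\phi_{k+1}+\gamma z\,\mathbb E_\pi\phi(S_{k+1},\cdot)-\phi_k\big)^\top,\qquad \tilde b=\frac1N\sum_{k<N}R_ke_k .$$
An *empirical fixed point* is a function $\Phi\theta$ with $\tilde A_\sigma\theta+\tilde b=0$.

**Theorem 3 (Rate with exact features).** For large $N$, the following hold with constants depending only on $\gamma,\chi,p,L$.

(a) On every such problem, a degree chosen from the data gives an empirical fixed point within $CN^{-1/(2p)}$ of $q^\pi$, with probability at least $0.9$.

(b) On some such problem, with probability at least $0.9$, every empirical fixed point for every $\sigma\in[0,1]$ is at distance at least $cN^{-1/(2p)}$ from $q^\pi$.

*Proof.* See Appendix C. ∎

## 5 Conclusions

We have determined what tuning can guarantee for the fixed point of GQ(σ,λ). A suitable sampling degree removes the non-singularity assumption and gives error $O(\varepsilon^{1/p})$, a guarantee that neither extreme has. No choice of σ and λ improves this order, even with knowledge of the true value.

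The lower bounds of Theorems 1 and 3 concern a single fixed point, while that of Theorem 2 covers all moment rules. None applies to every possible estimator. State-dependent sampling degrees and the boundary case $\gamma^2(1+\chi^2)=1$ remain open.

## Appendix A: Proof of Proposition 1

Expectations below are over one excursion under $\mu$. Each level has the same stationary probability $w=\mu(+)/(1+(H+1)\mu(+))$.

Let $f$ be linear in $v_0$ and zero at the hub, with value $f_h$ on level $h$. Different excursions are uncorrelated, because each draws a fresh, centered $v_0$. Hence
$$\Phi^\top\Xi(I-\gamma\lambda P^\mu)^{-1}f=w\sum_{0\le i\le h\le H}(\gamma\lambda)^{h-i}\,\mathbb E[\phi_if_h]. \tag{11}$$

**Step 1: (Second moments).** The variables $v_h,\zeta_h,y_h$ are independent. Also $\mathbb E[v_0v_0^\top]=I$ and $\mathbb E[U_hU_h^\top]=T^\top T+D^2=I$. By induction and (1), $\mathbb E[\phi_h\phi_h^\top]=s_hI$, where
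$$s_0=1,\qquad s_h=(1+\eta)^2\alpha^{2h}\quad(0<h<H),\qquad s_H=\eta .$$
For $h<H$, also $\mathbb E[v_hv_h^\top]=s_hI$. With $S=\sum_{h<H}s_h$, we get $M=w(S+\eta)I$.

For $0<h<H$, the conditional mean of $\phi_h$ given the earlier levels is $\gamma\alpha_{h-1}\phi_{h-1}$. For $h=H$, it is zero. Thus $\mathbb E[\phi_i\phi_H^\top]=0$ for $i<H$. For $i\le h<H$, we have $\mathbb E[\phi_i\phi_h^\top]=s_{ih}I$ with $s_{ih}>0$, and $s_{ih}\le(s_i+s_h)/2$ by Cauchy–Schwarz.

**Step 2: (The key matrix).** The row of $P_\sigma\Phi$ on level $h<H-1$ is $\alpha_h\phi_h^\top(\gamma I+(m-\gamma)W_\sigma)$. On level $H-1$ it is $\alpha m\,\phi_{H-1}^\top W_\sigma$. On level $H$ and at the hub it is zero.

Since $\gamma\alpha m=1$, the row of $(I-\gamma P_\sigma)\Phi$ on level $h$ is
$$\ell_h\phi_h^\top(I-W_\sigma)-\mathbb I\{h=0\}\,\eta\phi_0^\top\quad(h<H),\qquad \phi_H^\top\quad(h=H). \tag{12}$$
Here $\ell_0=(1+\eta)(1-\gamma/m)$, $\ell_{H-1}=1$, and $\ell_h=1-\gamma/m$ otherwise. All these numbers lie in $(0,2]$.

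Insert (12) in (11). The two boundary terms contribute $w(-\eta+s_H)I=0$, for every λ. This gives (2), with
$$\beta_\lambda=w\sum_{i\le h<H}(\gamma\lambda)^{h-i}\ell_hs_{ih},\qquad w\ell_0\le\beta_\lambda\le\frac{2wS}{1-\gamma}.$$

**Step 3: (Part (i)).** Since $gg^\top\preceq D^2$, we can write $g=D\omega$ with $|g|\le|\omega|\le1$. Define $r^\circ_h=\zeta_hy_h\,\omega^\top v_h$ for $h<H$, and $r^\circ=0$ elsewhere.

The sign $\zeta_h$ is fresh, so $P_\sigma r^\circ=0$ and $q_\sigma=r^\circ$. Direct calculation gives
$$\|r^\circ\|^2=wS|\omega|^2,\qquad \|r^\circ\|_\infty\le C\sqrt n,\qquad b_\lambda=w\bar\gamma Sg .$$
The fixed point has weights $(w\bar\gamma S/\beta_\lambda)x_\sigma$. The bound on $\beta_\lambda$ and $M\succeq wSI$ prove (i).

**Step 4: (Part (ii)).** Define
$$f_h=\frac{\ell_{h-1}}{\gamma z\chi}\,y_h\,(g-a_1\zeta_h\omega)^\top\phi_{h-1}\qquad(1\le h\le H),$$
and $f=0$ elsewhere. For $i<h$, $\mathbb E[\phi_if_h]=0$ because $y_h$ is centered. The vector $\mathbb E[\phi_hf_h]$ is a multiple of $T^\top g-a_1D\omega=0$. Thus $f\perp\mathcal V$, and $f$ contributes zero to (11).

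On level $h<H$, we have $\gamma P_\sigma f=\ell_hg^\top\phi_h$. Take $r=(I-\gamma P_\sigma)(\Phi x_\sigma+f)$. By (12),
$$r_h=f_h-\mathbb I\{h=0\}\,\eta\,\phi_0^\top x_\sigma+\mathbb I\{h=H\}\,\phi_H^\top x_\sigma .$$
So $b_\lambda=w(s_H-\eta)x_\sigma=0$.

Finally, $q_\sigma=\Phi x_\sigma+f$. Since $\gamma z\chi\ge\bar\gamma$ and $|a_1|\le1$,
$$\|q_\sigma-\Pi q_\sigma\|^2=\|f\|^2\le8wS/\bar\gamma^2,\qquad \|q_\sigma\|^2\ge wS|x_\sigma|^2 .$$
This proves (ii). ∎

## Appendix B: Proof of Lemma 2

Put $a_j'=\sqrt{1-a_j^2}$ and $g=(a_1'/\sqrt2)\mathbf e_1$. For $x\in\mathbb R^n$, define $(Tx)_1=a_1x_1$ and $o_1=a_1'x_1/\sqrt2$. For $j\ge2$, define
$$(Tx)_j=a_jx_j+a_j'o_{j-1},\qquad o_j=a_j'x_j-a_jo_{j-1}.$$
Then $T$ is lower triangular and $T^\top g=a_1g$. Each step with $j\ge2$ is orthogonal, so
$$|Tx|^2+o_n^2+(g^\top x)^2=|x|^2 .$$
This gives $T^\top T+gg^\top\preceq I$ and $|x|\ge|o_n|$.

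If $(I-T/u)x=g$, solving the coordinates in order yields
$$o_1=\frac{(1-a_1^2)u}{2(u-a_1)},\qquad o_j=\frac{1-a_ju}{u-a_j}\,o_{j-1}.$$
Since $0<1-a_1u\le1$, inequality (3) follows. ∎

## Appendix C: Proof of Theorem 3

Choose coordinates in which $M=I$, and put $\mathcal E_\sigma=\tilde A_\sigma-A_{\sigma,\lambda}$. Expand each trace into lags. By boundedness and mixing, the average at lag $j$ has root mean square error $O(\sqrt{(j+1)/N}+j/N)$, and its weight is at most $\gamma^j$. Hence, with probability at least $0.95$,
$$\|\mathcal E_0\|+\|\mathcal E_1\|+|\tilde b-b_\lambda|\le CN^{-1/2}. \tag{13}$$

**Part (a).** On this event, $-\tilde A_\sigma$ and $\tilde b$ satisfy (4) with $\varepsilon=N^{-1/2}$. Steps 1–3 of Theorem 1 apply. Their choice of σ uses the data only through $\det(\tilde A_1^{-1}\tilde A_\sigma)$.

**Part (b).** Use the problem of Step 4 of Theorem 1 with reward $r^{\rm hub}$ and $t=c_3N^{-1/(2p)}$, where $c_3$ is chosen last. Its matrix $M$ is diagonal, so rescaling the features preserves the blocks. Write $q_\sigma=\Phi\theta_\sigma$, and put $\nu=\tilde b-b_\lambda+\mathcal E_0\theta_0$. Let index 1 denote the first odd feature.

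Given the states and actions, $\nu_1$ is Gaussian with variance $N^{-2}\sum_ke_{k,1}^2$. Since $\phi_k=e_k-\gamma\lambda e_{k-1}$, this variance is at least $(4N^2)^{-1}\sum_k\phi_{k,1}^2$. The latter exceeds $1/(8N)$ with probability tending to one. So with probability at least $0.9$, both (13) and $|\nu_1|\ge cN^{-1/2}$ hold.

On this event, suppose that $\tilde A_\sigma\theta+\tilde b=0$ and $|\theta-\theta_0|\le c_4t$, for a small constant $c_4$. Then
$$-A_{\sigma,\lambda}(\theta-\theta_\sigma)=\tilde b-b_\lambda+\mathcal E_\sigma\theta=O(N^{-1/2}). \tag{14}$$
The even coordinate of (14), with (7) and (8), gives $c\sigma\le c_4t+O(N^{-1/2})$. Thus $\sigma\le t$ for large $N$. The middle expression in (14) is then $\nu+O(tN^{-1/2})$.

In the odd block, $I-W_\sigma=\tau I-W'$, where $\tau=(\sigma+t)/(1+t)\in[t/2,2t]$ and $W'$ is bounded and strictly lower triangular. By Appendix B, the subdiagonal entries of $W'$ are at least $c$. The finite Neumann series gives
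$$(I-W_\sigma)^{-1}=\tau^{-n}\big(\varpi\,\mathbf e_n\mathbf e_1^\top+O(t)\big),\qquad \varpi\ge c,\quad n=p-1 .$$
The odd parts of $\theta_\sigma$ and $\theta_0$ vanish. So (14) implies
$$c_4t\ge|\theta-\theta_0|\ge c\,t^{-(p-1)}N^{-1/2}.$$
This says $c_4c_3^p\ge c$, which is false for small $c_3$. ∎

## Appendix D: Classical Facts

**(F1) Chebyshev's inequality.** If a complex polynomial $Q$ has degree at most $k$ and $Q(1)=1$, then $\max_{[0,s]}|Q|\ge(s/4)^k$ for $0<s\le1$. This follows from the extremal growth of the Chebyshev polynomial $T_k$, applied to the real part of $Q$, and from $T_k(2/s-1)\le(4/s)^k$.

**(F2) Two-constants theorem** (Ransford 1995, Section 4.3). For each $r_0>0$ there is $\delta\in(0,r_0/4]$ with the following property. Let $F$ be a vector-valued holomorphic function near the disc $|\sigma|\le r_0$. If $\|F\|\le B$ on the disc and $\|F\|\le B\varepsilon$ on $[0,r_0]$, where $\varepsilon\le1$, then $\|F\|\le B\varepsilon^{3/4}$ for $|\sigma|\le2\delta$. To obtain this form, apply the theorem to $\log\|F\|$ on the disc slit along $[0,r_0]$. The harmonic measure of the slit tends to one at the regular boundary point $0$.

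**(F3) Moving a zero to an interval.** For a closed interval $I\subset(-1,1)$ and a complex $|a|\le1$, there is $a'\in I$ such that
$$\frac{|u-a'|}{1-a'u}\le\frac{|u-a|}{|1-\bar au|}\qquad(u\in I).$$
For $|a|<1$, this holds because nearest-point projection onto a hyperbolic geodesic segment does not increase distances. For $|a|=1$, the right side equals one.

**(F4) Zolotarev's problem** (Beckermann and Townsend 2017, Eq. (3.1), Corollary 3.2 and Theorem 3.3). Let $0<x_1<x_2$, $k=x_1/x_2$ and $\Lambda=\exp\big(\pi\mathsf K(k)/\mathsf K(\sqrt{1-k^2})\big)$. Then
$$\Lambda^{-p}\le\min_{y_1,\dots,y_p\in[x_1,x_2]}\ \max_{x\in[x_1,x_2]}\ \prod_{j=1}^p\frac{|x-y_j|}{x+y_j}\le2\Lambda^{-p}.$$
The middle quantity is the square root of the Zolotarev number of $[-x_2,-x_1]$ and $[x_1,x_2]$.
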